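# Dimension-Free Certification of Deployable Hypervolume under Predictable Preferences in Multi-Objective RL

Claude

*Autonomous unpublished manuscript*

## Abstract

When policies can be mixed, a multi-objective agent is scored by the hypervolume HV of a convex set of returns. Hu and Yu (2026) certify this score with a grid of preferences that is exponential in the number of objectives $m$, and leave certification for large $m$ open. We show that the cost need not grow with $m$ at all. For returns in $[1,R]^m$ and $m\ge1/\varepsilon$, we construct a predictable sequence of $\widetilde O(R^4\varepsilon^{-8})$ preferences, each played for one episode, that yields a lower confidence bound on $\frac1m\log\mathrm{HV}$. The bound is valid for every agent in every MDP. Its expected error is at most $\varepsilon$ plus a polylogarithmic multiple of the agent's average regret, so low regret on this sequence implies hypervolume coverage. With an exact planner and fixed accuracy, the optimal number of calls is $\Theta(\min\{R,m\})$. The cost becomes exponential if the preferences are deterministic, if they are nonadaptive, or if the return set is not convexified. For deterministic methods and explicit policy sets, the barrier is exactly a factor $e$ per objective.

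## 1. Introduction

In multi-objective reinforcement learning (MORL), an episode produces $m$ returns and a user states a trade-off through a weight $w$ in the simplex $\Delta_m$. An agent turns weights into policies. Its usual score is the hypervolume, the volume of the outcomes it dominates. Hu and Yu (2026) observe that policies can be mixed at the start of an episode, so the score should be taken after convexification. They certify this *deployable* hypervolume by planning on an $\eta$-net of $\Delta_m$, which has order $\eta^{-(m-1)}$ points.

We ask how many preferences an evaluator really has to try. We measure accuracy per objective, through $\ell=\frac1m\log\mathrm{HV}$. This is also the scale on which a net is accurate, since multiplying all returns by $1+\varepsilon$ multiplies HV by $(1+\varepsilon)^m$.

There are three obstacles. (C1) A few policies span only a tiny part of a high-dimensional return set. (C2) An agent can have zero regret and poor hypervolume (Hu and Yu, 2026, Proposition 6.9). (C3) General volume algorithms use polynomially many high-precision queries, whereas an episode gives one noisy return of a possibly suboptimal policy.

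Our evaluator steers a Gaussian random walk toward the dominated region and converts the energy spent into a lower bound on its volume. Each episode reveals a whole return vector, so all $m$ coordinates are steered at once.

**Contributions.**

- **(M1)** A certificate that is sound for every agent, is accurate for low-regret agents, and uses a number of episodes bounded independently of $m$.
- **(M2)** The optimal number of exact planning calls at fixed accuracy, $\Theta(\min\{R,m\})$. For Hu and Yu's reference point $0$, this is $\Theta(m)$.
- **(M3)** Exponential lower bounds showing that randomness, adaptivity and convexification are each necessary, with a sharp threshold in the first case.

**Roadmap.** Sections 2 and 3 cover prior work and the protocols. Section 4 writes hypervolume as a partition function, Section 5 gives the algorithm, and Section 6 states the results. Appendix A lists the imported tools and Appendix B contains the proofs.

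## 2. Related Work & Protocol Alignment

Wu et al. (2021) and Hu and Yu (2026) bound regret against preferences announced before each episode. We keep their protocol and design the adversary, so their learners can be audited unchanged. Wang (2026) and Chen and Zhang (2026) study the sample complexity of optimality for many preferences or rewards. Lee et al. (2026) train against an adversarial preference distribution. These works concern scalarized performance, whereas our target is hypervolume.

For an explicit finite set, exact hypervolume is hard to compute but has a randomized approximation scheme (Bringmann and Friedrich, 2010; see also Emmerich, 2026). Theorem 6.5 shows that a faithful explicit set may have to be exponentially large. Golovin and Zhang (2020) average random Chebyshev-type scalarizations, and the experiments of Hu and Yu use random Dirichlet directions. Theorem 6.6 limits both approaches.

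The closest positive results are the volume algorithms descending from Dyer, Frieze and Kannan (1991). For well-rounded bodies, Cousins and Vempala (2018) use $\widetilde O(m^3)$ membership queries, each implementable with $\widetilde O(m)$ high-precision optimization calls (Lee, Sidford and Vempala, 2018). They attain a finer accuracy than ours, namely constant relative error in the volume itself. The deterministic lower bounds of Elekes (1986) and Bárány and Füredi (1987) are the model for Theorem 6.5.

Several ingredients are borrowed. Representing a partition function by a controlled diffusion goes back to Föllmer (1985) and Boué and Dupuis (1998). El Alaoui, Montanari and Sellke (2022) use such a process to sample with dimension-normalized error, and Huang et al. (2024) estimate its drift by an inner Langevin chain. Lemma B.3 is an inexact-subgradient counterpart of the nonsmooth Langevin bounds of Durmus, Majewski and Miasojedow (2019). The innermost loop combines capped weights, as in smooth boosting (Servedio, 2003), with optimistic online learning (Rakhlin and Sridharan, 2013).

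## 3. Model and Protocols

### 3.1. Returns and hypervolume

Consider a finite episodic MDP with $m$ objectives, and let $v(\pi)\in\mathbb R_+^m$ be the mean return of policy $\pi$. Since mixtures are allowed, the set $\mathcal C^*$ of all mean returns is compact and convex. Put $V^*(w)=\max_{v\in\mathcal C^*}w\cdot v$. Inequalities, absolute values, quotients and the product $\odot$ of vectors are coordinatewise.

**Definition 3.1** (Per-objective hypervolume). For compact $X\subset\mathbb R^m_+$, let
$$D_0(X)=\{x\ge0:\ x\le v\text{ for some }v\in X\},\qquad \mathrm{HV}(X)=\mathrm{Vol}(D_0(X)),\qquad \ell(X)=\tfrac1m\log \mathrm{HV}(X).$$

**Definition 3.2** (Range). An instance has *range* $R\ge2$ if all realized returns lie in $[1,R]^m$. Range $R=\infty$ allows any $\mathcal C^*\subset\mathbb R^m_+$ of positive hypervolume.

Suppose the original returns lie in $[0,H]^m$ and the reference point is $-\rho\mathbf 1$, with $0<\rho\le H$. The map $v\mapsto\mathbf 1+v/\rho$ gives range $R=1+H/\rho$. It shifts $\ell$ by a known constant and divides regret by $\rho$.

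### 3.2. Protocols and objectives

*Auditing an agent (M1).* Before episode $k$, an evaluator chooses $w_k\in\Delta_m$ from past returns and its own coins. The agent chooses $\pi_k$, possibly at random and using the whole past, but without seeing future coins. The evaluator observes only the realized return $g_k$, whose conditional mean is $v(\pi_k)$. The regret is
$$\mathrm{Reg}(K)=\sum_{k\le K}\big(V^*(w_k)-w_k\cdot v(\pi_k)\big).$$

**Definition 3.3** (Repertoire). A *repertoire* of the agent is a nonrandom compact convex set $\mathcal C_{\rm ag}\subseteq\mathcal C^*$ that almost surely contains every $v(\pi_k)$.

For a trained agent $w\mapsto\hat\pi(w)$, take the closed convex hull of $\{v(\hat\pi(w)):w\in\Delta_m\}$. Its hypervolume is the agent's deployable hypervolume.

*Exact planning (M2, M3).* A call with weight $w$ returns a maximizer of $w\cdot v$ over $\mathcal C^*$, with tie-breaking part of the instance. For lower bounds, call an evaluator *accurate* if on every instance it estimates $\ell$ within $1/2$ with probability at least $2/3$. Our hard instances come from one-step MDPs with one action per listed vector or polytope vertex.

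## 4. Deployable Hypervolume as a Partition Function

We use **averaged** inner products and norms:
$$\langle x,y\rangle=\tfrac1m\,x\cdot y,\qquad \|x\|^2=\langle x,x\rangle,\qquad \|x\|_1=\tfrac1m\sum_i|x_i|.$$
Gradients are taken for $\langle\cdot,\cdot\rangle$, so $\nabla f$ is the ordinary gradient of $mf$. Fix $\alpha\in(0,1/4]$ and set
$$\beta=1+\frac1{\alpha m},\qquad \Lambda=\frac{\log(1/\alpha)}\alpha,\qquad G=\sqrt{\beta\Lambda},\qquad \mathcal Q=\{q:\|q\|_1\le\beta,\ \|q\|_\infty\le\Lambda\}.$$
Every $q\in\mathcal Q$ has $\|q\|\le G$. Let $\|x\|_{\mathcal Q}=\max_{q\in\mathcal Q}\langle q,x\rangle$.

For compact convex $\mathcal C\subset\mathbb R^m_+$, the set $\mathcal B(\mathcal C)=\{x:|x|\in D_0(\mathcal C)\}$ is convex and has volume $2^m\mathrm{HV}(\mathcal C)$. The potential
$$F_{\mathcal C}(x)=\min_{z\in\mathcal B(\mathcal C)}\|x-z\|_{\mathcal Q}$$
is convex and $G$-Lipschitz, with $G$ bounded uniformly in $m$. Even this soft wall determines the volume.

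**Lemma 4.1** (Soft volume). *If $\mathbf 1\in D_0(\mathcal C)$, then $\int e^{-mF_{\mathcal C}}\le e^{5\alpha m}\,2^m\mathrm{HV}(\mathcal C)$.*

**Lemma 4.2** (Simplex bound and truncation).

1. *If $a>0$ and $\|v/a\|_1\le B$ on $\mathcal C$, then $\ell(\mathcal C)\le1+\log B+\frac1m\sum_i\log a_i$.*
2. *If $\|v\|_1\le11$ on $\mathcal C$ and $S=44\alpha^{-1}\log(8/\alpha)$, then $\mathrm{Vol}(D_0(\mathcal C)\cap[0,S]^m)\ge e^{-\alpha m/2}\mathrm{HV}(\mathcal C)$.*

## 5. The Certification Algorithm

The inputs are $\alpha$, a confidence level $\delta\in(0,1/2]$, a bound $D\ge\|g_k\|$, and a variance $t_0\ge1$. Set
$$\theta=\frac{\alpha}{G^2t_0},\qquad L=\log\frac1\theta,\qquad n=\Big\lceil \frac L\alpha\Big\rceil,\qquad N=\Big\lceil\frac1{\alpha\theta}\Big\rceil,\qquad J=\Big\lceil\frac{\log(2/\delta)}{\alpha m}\Big\rceil .$$
Let $T$ be any integer with $T\ge8G^2D^2\alpha^{-2}\log(4J/\delta)$, and let $c_*=\log(\sqrt{2\pi t_0}/2)$. Each $\xi$ below is a fresh standard Gaussian vector.

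**Algorithm 1** (HV-Audit).

**Probe$(x,\tau)$** approximates the potential and a subgradient at $x$.

1. For $j=1,\dots,\tau$:
   - let $q_j$ be the Euclidean projection of $\frac{G}{D\sqrt\tau}\big(jx-\sum_{i<j}z_i\big)$ onto $\mathcal Q$;
   - play one episode with $w\propto|q_j|$ (any $w$ if $q_j=0$);
   - observe its return $g$ and set $z_j=\mathrm{sign}(q_j)\odot g$.
2. With bars denoting averages over $j$, return $\bar q$ and $\hat F=\|x-\bar z\|_{\mathcal Q}$.

**Drift$(t,y)$** computes a steering direction.

1. Put $\eta=\theta t$ and $x_0=y$.
2. For $j=0,\dots,2N-1$, put $\tilde x_j=x_j+\sqrt{2\eta}\,\xi$, obtain $\bar q$ from Probe$(\tilde x_j,T)$, and set $x_{j+1}=\tilde x_j-\eta\bar q-\theta(x_j-y)$.
3. Return $u=(y-\bar x)/t$, where $\bar x=\frac1N\sum_{j=N+1}^{2N}x_j$.

**Run** steers one random walk.

1. Put $y_0=0$, $t_k=(1-\alpha)^kt_0$ and $s_k=\alpha t_k$.
2. For $k=0,\dots,n-1$, obtain $u_k$ from Drift$(t_k,y_k)$, then draw $\xi_k$ and set
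$$y_{k+1}=y_k-s_ku_k+\sqrt{s_k}\,\xi_k,\qquad c_k=\tfrac12s_k\|u_k\|^2-\sqrt{s_k}\langle u_k,\xi_k\rangle .$$
3. Obtain $\hat F$ from Probe$(y_n,2nNT)$ and return $c_*-\sum_kc_k-\hat F$.

**Output** $\hat\ell$, the average of $J$ consecutive runs minus $8\alpha$.

The algorithm uses $K=4JnNT$ episodes and $O(m\log m)$ arithmetic operations per episode.

## 6. Main Results

Let $\varepsilon\in(0,1/2]$ and $b=1+1/(\varepsilon m)$. Then $b\le1+1/\varepsilon$ always, and $b\le2$ once $m\ge1/\varepsilon$.

### 6.1. M1: A certificate whose cost does not grow with $m$

**Theorem 6.1** (Dimension-free certificate). *Suppose the range is $R<\infty$. With suitable inputs, Algorithm 1 uses*
$$K=\widetilde O\big(b^3R^4\varepsilon^{-8}\big)$$
*episodes and has the following properties for every MDP, agent and repertoire.*

1. *(Soundness.) $\Pr[\hat\ell\le\ell(\mathcal C_{\rm ag})]\ge1-\delta$ and $\mathbb E\hat\ell\le\ell(\mathcal C_{\rm ag})$.*
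2. *(Accuracy.) For a coefficient $\kappa=\widetilde O(b)$,*
$$\mathbb E\,|\hat\ell-\ell(\mathcal C^*)|\le\varepsilon+\kappa\,\frac{\mathbb E\,\mathrm{Reg}(K)}K .$$

*Here $\widetilde O$ hides only powers of $\log(R/(\varepsilon\delta))$. Both properties persist when $K$ is increased by increasing $T$.*

Combining the two parts resolves (C2).

**Corollary 6.2** (Regret implies coverage). *Under the preferences of Algorithm 1,*
$$\ell(\mathcal C^*)-\ell(\mathcal C_{\rm ag})\le\varepsilon+\kappa\,\mathbb E\,\mathrm{Reg}(K)/K .$$

This concerns the agent's whole repertoire. By Theorem 6.5, the policies actually executed may span an exponentially small part of it. Minkowski's first inequality also bounds a volume deficit by an average support gap, but under a surface measure of the unknown set. Here the evaluator generates the preferences from noisy episodes.

**Corollary 6.3** (Linear MDPs). *Take a $d$-dimensional linear MDP with horizon $H$, reference point $-H\mathbf 1/(R-1)$ and $m\ge1/\varepsilon$. If the agent is the online learner of Hu and Yu, then $\mathbb E|\hat\ell-\ell(\mathcal C^*)|\le2\varepsilon$ after*
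$$\widetilde O\big(R^4\varepsilon^{-8}+R^2d^3H^2\varepsilon^{-2}\big)$$
*episodes. The second term also hides logarithms of $d$, $H$ and $m$.*

### 6.2. M2: The optimal number of planning calls

**Theorem 6.4** (Matching bounds). *Let $2\le R\le\infty$ and $M=\min\{R,m\}$.*

1. *Some evaluator attains $\mathbb E|\hat\ell-\ell(\mathcal C^*)|\le\varepsilon$ with $M\cdot\widetilde O(b^3\varepsilon^{-9})$ exact calls. Only powers of $\log(1/\varepsilon)$ are hidden.*
2. *For all sufficiently large $M$, every accurate evaluator needs $\Omega(M)$ calls.*

### 6.3. M3: Randomness, adaptivity and convexification are necessary

**Theorem 6.5** (The deterministic threshold is $e$). *Fix $\zeta\in(0,1)$.*

1. *A deterministic evaluator makes $O(m/\zeta^2)$ calls, with answer set $X$, and computes $\ell_0$ such that*
$$\ell_0\le\ell(\mathrm{conv}X)\le\ell(\mathcal C^*)\le\ell_0+1+\zeta.$$
2. *There are $R,c>0$, depending only on $\zeta$, such that for all large $m$ some polytope $\mathcal C^*\subset[1,R]^m$ satisfies*
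$$\ell(\mathrm{conv}X)\le\ell(\mathcal C^*)-1+\zeta\qquad\text{for all }X\subset\mathcal C^*\text{ with }|X|\le e^{cm}.$$
*Every deterministic evaluator with at most $e^{cm}$ calls therefore has worst-case error at least $(1-\zeta)/2$.*

The factor $e$ in part 1 is the classical box–simplex sandwich (Lozanovskii, 1969), computed with steps in the style of Khachiyan (1996). Part 2 shows that improving it takes exponentially many policies.

**Theorem 6.6** (Two further barriers). *Let $R=16001$. For some $c>0$ and all large $m$, no accurate evaluator uses at most $e^{cm}$ calls in either of these settings.*

1. *The weights may be random, but are all chosen before any answer is seen.*
2. *The target is $\ell(X)$ for a finite, nonconvexified $X\subset[1,R]^m$. Calls may be random and adaptive, and each maximizes over $X$ either $w\cdot v$ or $\min_iv_i/w_i$.*

## 7. Discussion and Limitations

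**Summary.** Listing policies that cover a convex return set can take exponential space. Certifying that an agent covers it, to fixed accuracy per objective and at fixed range, takes a number of episodes independent of $m$.

**Limitations.** We do not claim that the exponent $8$ is optimal. The evident lower bound, from estimating a single mean, is $2$. The constants are large, and we report no experiments. Constant relative error in HV itself corresponds to $\varepsilon\approx1/m$, where our bound is polynomial in $m$. The evaluator also needs vector feedback.

## A. External Tools and Theorem Blocks

The statements use the averaged geometry of Section 4.

**Theorem A.1** (Pinelis, 1994). *If $Z$ is a sum of $\tau$ Hilbert-space martingale differences of norm at most $B$, then $\Pr[\|Z\|\ge r]\le2e^{-r^2/(2\tau B^2)}$.*

**Theorem A.2** (Prékopa, 1973). *A convolution of log-concave functions is log-concave.*

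**Theorem A.3** (Strongly log-concave measures; Bakry and Émery, 1985, and standard consequences). *Let $P\propto e^{-mU}$, where $U$ is smooth, $\nabla U$ is Lipschitz, and $U-\|\cdot\|^2/(2s)$ is convex.*

1. *$\mathbb E_P\|X-\mathbb E_PX\|^2\le s$.*
2. *$\frac1m\mathrm{KL}(Q\|P)\le\frac s2\,\mathbb E_Q\big\|\nabla\frac1m\log\frac{dQ}{dP}\big\|^2$ for every $Q$ with a smooth positive density.*
3. *$P$ is stationary for $dX_r=-\nabla U(X_r)dr+\sqrt2\,dW_r$. Two solutions driven by the same $W$ contract by a factor $e^{-r/s}$ in time $r$.*

## B. Proofs for New Claims

### B.1. Proofs of Lemmas 4.1 and 4.2

*Lemma 4.1.* Write $\mathcal B=\mathcal B(\mathcal C)$. The support function of an intersection of two norm balls is the infimal convolution of their support functions. Hence any $x$ can be written as $z+x'+x''$, with $z\in\mathcal B$ and
$$F_{\mathcal C}(x)=\beta\|x'\|_\infty+\Lambda\|x''\|_1.$$
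Round $x''$ toward zero to a point $\alpha\nu$ with $\nu\in\mathbb Z^m$. Since $\mathcal B$ is convex and contains $[-1,1]^m$, we have $x\in\alpha\nu+(1+\alpha+s)\mathcal B$ for all $s\ge\|x'\|_\infty$. As $e^{-\Lambda\alpha}=\alpha$,
$$e^{-mF_{\mathcal C}(x)}\le\sum_{\nu\in\mathbb Z^m}\alpha^{\sum_i|\nu_i|}\int_0^\infty\beta m\,e^{-\beta ms}\,\mathbb 1\{x\in\alpha\nu+(1+\alpha+s)\mathcal B\}\,ds .$$
Integrating over $x$ and using $(1+\alpha+s)^m\le e^{(\alpha+s)m}$ gives
$$\int e^{-mF_{\mathcal C}}\le\Big(\frac{1+\alpha}{1-\alpha}\Big)^me^{\alpha m}\frac\beta{\beta-1}\,\mathrm{Vol}(\mathcal B).$$
Finally, $\frac{1+\alpha}{1-\alpha}\le e^{3\alpha}$ and $\frac\beta{\beta-1}=1+\alpha m\le e^{\alpha m}$. ∎

*Lemma 4.2.* In part 1, $D_0(\mathcal C)$ lies in a simplex of volume $\frac{(Bm)^m}{m!}\prod a_i\le(eB)^m\prod a_i$.

For part 2, tile $\mathbb R_+^m$ by the cells $S\nu+[0,S)^m$. If $x\in D_0(\mathcal C)$ lies in cell $\nu$, then $x-S\nu\in D_0(\mathcal C)\cap[0,S]^m$ and $\sum_i\nu_i\le11m/S$. With $\lambda=\log(8/\alpha)$, the number of such $\nu$ is at most $e^{11\lambda m/S}(1-e^{-\lambda})^{-m}\le e^{\alpha m/2}$. ∎

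### B.2. Analysis of Algorithm 1

**Proposition B.1.** *Assume $\mathbf 1\in D_0(\mathcal C_{\rm ag})$, $\|g_k\|\le D$, $\alpha L\le1$, and*
$$\int_{\mathcal B(\mathcal C^*)}e^{-m\|x\|^2/(2t_0)}dx\ge e^{-\alpha m}\,2^m\mathrm{HV}(\mathcal C^*).\tag{1}$$
*Then part 1 of Theorem 6.1 holds, and*
$$\mathbb E|\hat\ell-\ell(\mathcal C^*)|\le350L\alpha+64L\beta\,\mathbb E\,\mathrm{Reg}(K)/K.$$

Write $F=F_{\mathcal C^*}$ and $F_{\rm ag}=F_{\mathcal C_{\rm ag}}$, so that $F\le F_{\rm ag}$. When we analyze a subroutine, expectations are conditional on the history at its start, and $\bar r$ denotes its expected regret per episode.

**Lemma B.2** (Probe). *For $\tau\ge T$, there are random variables $\omega,\gamma\ge0$ such that the output of Probe$(x,\tau)$ satisfies:*

1. *$F_{\rm ag}(x)\le\hat F+\omega$, with $\mathbb E\omega\le\alpha$ and $\Pr[\omega>\alpha]\le\delta/(2J)$;*
2. *$\mathbb E\hat F\le F(x)+\alpha+\beta\bar r$;*
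3. *$F(x')\ge F(x)+\langle\bar q,x'-x\rangle-\gamma$ for all $x'$, with $\mathbb E\gamma\le2\alpha+\beta\bar r$.*

**Proof.** Let $z_j^\circ=\mathrm{sign}(q_j)\odot v(\pi_j)$, which lies in $\mathcal B(\mathcal C_{\rm ag})$, and put $\omega=G\|\bar z-\bar z^\circ\|$. Then $F_{\rm ag}(x)\le\|x-\bar z^\circ\|_{\mathcal Q}\le\hat F+\omega$. The vectors $z_j-z_j^\circ$ are martingale differences with norm at most $2D$ and second moment at most $D^2$. So $\mathbb E\omega\le GD/\sqrt\tau\le\alpha$, and Theorem A.1 gives the tail bound. This proves part 1.

Put $\lambda=G/(D\sqrt\tau)$ and $\Psi(p)=\max_{q\in\mathcal Q}\{\langle q,p\rangle-\|q\|^2/(2\lambda)\}$. The function $\Psi$ is convex and $\Psi(0)=0$. Its gradient is the projection of $\lambda p$ onto $\mathcal Q$, hence is $\lambda$-Lipschitz. With $p_j=jx-\sum_{i\le j}z_i$, we have $q_j=\nabla\Psi(p_{j-1}+x)$. Smoothness, followed by convexity, gives
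$$\Psi(p_j)\le\Psi(p_{j-1}+x)-\langle q_j,z_j\rangle+\tfrac\lambda2D^2\le\Psi(p_{j-1})+\langle q_j,x-z_j\rangle+\tfrac\lambda2D^2 .$$
Also $\Psi(p_\tau)\ge\tau\hat F-G^2/(2\lambda)$. Summing over $j$ yields
$$\hat F\le\frac1\tau\sum_j\langle q_j,x-z_j\rangle+\alpha.$$

Let $h(q)=\max_{z\in\mathcal B(\mathcal C^*)}\langle q,z\rangle$. The difference $h(q_j)-\langle q_j,z_j^\circ\rangle$ equals the regret of episode $j$ times $\|q_j\|_1\le\beta$. Since $h$ is convex,
$$\mathbb E\hat F\le\mathbb E[\langle\bar q,x\rangle-h(\bar q)]+\alpha+\beta\bar r.\tag{2}$$
Because $\bar q\in\mathcal Q$, we have $F(x')\ge\langle\bar q,x'\rangle-h(\bar q)$ for every $x'$. Together with (2), this proves part 2. It also proves the inequality in part 3 with $\gamma=F(x)-\langle\bar q,x\rangle+h(\bar q)$. The bound on $\mathbb E\gamma$ follows from (2) and $F(x)\le\hat F+\omega$. ∎

Define
$$\Phi_t(y)=-\tfrac1m\log\mathbb E\,e^{-mF(y+\sqrt t\,\xi)},\qquad \mu_{t,y}(dx)\propto e^{-m[F(x)+\|x-y\|^2/(2t)]}dx .$$
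Differentiation gives $\nabla\Phi_t(y)=(y-\bar\mu)/t$, where $\bar\mu$ is the mean of $\mu_{t,y}$.

**Lemma B.3** (Drift). *For $t\le t_0$, the output of Drift$(t,y)$ satisfies*
$$t\,\mathbb E\|u-\nabla\Phi_t(y)\|^2\le80\alpha+8\beta\bar r.$$

**Proof.** Translate so that $y=0$. We may assume that $F$ is smooth with Lipschitz gradient. Indeed, convolving $F$ with $\mathcal N(0,\sigma^2I)$ preserves convexity and the Lipschitz constant, and changes $F$ by at most $G\sigma$. It therefore increases $\gamma$ by at most $2G\sigma$, and the corresponding mean converges to $\bar\mu$ as $\sigma\to0$.

*Coupling.* Let $U=F+\|\cdot\|^2/(2t)$. Interpolate the subroutine's Gaussian vectors by a Brownian motion $W$, whose increment over $[j\eta,(j+1)\eta]$ is $\sqrt\eta\,\xi$. Let $X$ be the diffusion of Theorem A.3 driven by $W$, started independently from $\mu_{t,0}$. It is stationary.

Integration by parts gives $\mathbb E\langle X_r,\nabla U(X_r)\rangle=1$. Since $\|\nabla F\|\le G$, it follows that
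$$\mathbb E\|X_r\|^2\le2t+G^2t^2,\qquad \mathbb E\|\nabla U(X_r)\|^2\le4G^2+4/t .$$
Note that $\eta G^2\le\alpha$ and $\eta/t=\theta\le\alpha$.

*One step.* Shift time so that the step occupies $[0,\eta]$ and $W_0=0$. Let $x$ be the current iterate, $\tilde x=x+\sqrt2W_\eta$, and $\Delta=x-X_0$. Write $X_r=X_0+\sqrt2W_r-A_r$, where $A_r=\int_0^r\nabla U(X)$. For $r\le\eta$, the bounds above give
$$\mathbb E\|A_r\|^2\le8\alpha\eta,\qquad G\,\mathbb E\|A_r\|\le3\alpha,\qquad \mathbb E\|X_r-X_0\|^2\le8\eta .$$
Let $f$ and $\rho$ be the averages over $[0,\eta]$ of $\nabla F(X_r)$ and $X_r-X_0$. The next difference is
$$\Delta^+=(1-\theta)\Delta-\eta(\bar q-f)+\theta\rho.$$
By convexity of the squared norm,
$$\|\Delta^+\|^2\le(1-\theta)\|\Delta\|^2-2\eta\langle\Delta,\bar q-f\rangle+\frac{4\eta^2G^2}{1-\theta}+\theta\|\rho\|^2.\tag{3}$$

To bound the cross term, write $\bar F=\mathbb EF(X_r)$, which does not depend on $r$. Apply Lemma B.2(3) at the point $\tilde x-\Delta=X_\eta+A_\eta$:
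$$\mathbb E\langle\bar q,\Delta\rangle\ge\mathbb EF(\tilde x)-\bar F-3\alpha-\mathbb E\gamma .$$
Next, $X_r+\Delta=x+\sqrt2W_r-A_r$. Convexity, followed by Jensen's inequality for the independent increment $W_\eta-W_r$, gives
$$\mathbb E\langle\nabla F(X_r),\Delta\rangle\le\mathbb EF(x+\sqrt2W_r)+3\alpha-\bar F\le\mathbb EF(\tilde x)+3\alpha-\bar F.$$
Thus $\mathbb E\langle\Delta,\bar q-f\rangle\ge-6\alpha-\mathbb E\gamma$, and (3) becomes
$$\mathbb E\|\Delta^+\|^2\le(1-\theta)\mathbb E\|\Delta\|^2+\theta t\,(26\alpha+2\mathbb E\gamma).$$

*Averaging.* Since $\alpha L\le1$, we have $(1-\theta)^N\le e^{-1/\alpha}\le\theta$. After $N$ steps, the initial difference therefore contributes at most $\theta(2t+G^2t^2)\le3\alpha t$. Let $\bar\gamma\le2\alpha+\beta\bar r$ be the average of $\mathbb E\gamma$ over the $2N$ probes. Unrolling the recursion gives
$$\frac1N\sum_{j=N+1}^{2N}\mathbb E\|x_j-X_{j\eta}\|^2\le t(29\alpha+4\bar\gamma).$$

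By Theorem A.3, the map $x\mapsto\mathbb E[X_r\mid X_0=x]$ is $e^{-r/t}$-Lipschitz and $\mathbb E\|X_0-\bar\mu\|^2\le t$. Hence $\mathbb E\langle X_0-\bar\mu,X_r-\bar\mu\rangle\le te^{-r/t}$. The average of the $N$ points $X_{j\eta}$ thus has mean squared distance at most $\frac tN(1+\frac2\theta)\le3\alpha t$ from $\bar\mu$. Combining the two estimates,
$$\mathbb E\|\bar x-\bar\mu\|^2\le t(64\alpha+8\bar\gamma)\le t(80\alpha+8\beta\bar r).$$
Since $u-\nabla\Phi_t(y)=(\bar\mu-\bar x)/t$, the lemma follows. ∎

**Lemma B.4** (One steering step). *Let $s=\alpha t$, $t'=t-s$, and $y'=y-su+\sqrt s\,\xi$ for a fixed $u$. Then*
$$\tfrac s2\|u\|^2+\mathbb E\,\Phi_{t'}(y')-\Phi_t(y)\le4\alpha^2+2s\|u-\nabla\Phi_t(y)\|^2 .$$

**Proof.** Let $Q$ be the law of $y'$. Let $P$ have density $e^{-m(\Phi_{t'}(\cdot)-\Phi_t(y))}$ with respect to $\mathcal N(y,sI)$. This is a probability measure, and the left side of the claim equals $\frac1m\mathrm{KL}(Q\|P)$.

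By Theorem A.2, $\Phi_{t'}$ is convex. The Jacobian of $\nabla\Phi_{t'}$ is $I/t'-\mathrm{Cov}(\mu_{t',\cdot})/t'^2\preceq I/t'$, so $\nabla\Phi_{t'}$ is $1/t'$-Lipschitz. Theorem A.3 now gives
$$\tfrac1m\mathrm{KL}(Q\|P)\le\tfrac s2\,\mathbb E\|\nabla\Phi_{t'}(y')-u\|^2.$$

Put $u^*=\nabla\Phi_t(y)$ and let $Y\sim P$ be independent of $y'$. Differentiate the identity $e^{-m\Phi_t(y)}=\mathbb Ee^{-m\Phi_{t'}(y+\sqrt s\xi)}$, once through the integrand and once through the Gaussian density. This gives $\mathbb E\nabla\Phi_{t'}(Y)=u^*$ and $\mathbb EY=y-su^*$. Both $Y$ and $y'$ have variance at most $s$, so
$$\mathbb E\|\nabla\Phi_{t'}(y')-u^*\|^2\le\frac{\mathbb E\|y'-Y\|^2}{t'^2}\le\frac{2s+s^2\|u-u^*\|^2}{t'^2}.$$
The left side of the claim is therefore at most $2(s/t')^2+s(1+(s/t')^2)\|u-u^*\|^2$. Finally, $s/t'\le4\alpha/3\le1/3$. ∎

**Proof of Proposition B.1.**

*Soundness.* The vector $\xi_k$ is drawn after $u_k$. The factor $e^{-mc_k}$ is the Gaussian likelihood ratio that shifts its mean to $\sqrt{s_k}u_k$, which cancels the drift. So for any $\varphi\ge0$,
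$$\mathbb E[e^{-mc_k}\varphi(y_{k+1})\mid\text{history before }\xi_k]=\mathbb E_\xi\,\varphi(y_k+\sqrt{s_k}\,\xi).$$
Iterate this identity over a run. Since $t_n\le\theta t_0\le\alpha t_0$, Lemma 4.1 gives
$$\mathbb E\,e^{m(c_*-\sum_kc_k-F_{\rm ag}(y_n))}\le \frac{e^{mc_*}}{(2\pi(t_0-t_n))^{m/2}}\int e^{-mF_{\rm ag}}\le e^{6\alpha m}\,\mathrm{HV}(\mathcal C_{\rm ag}).$$
This holds conditionally on all earlier runs.

Let $Z$ be the average over the $J$ runs of $c_*-\sum_kc_k-F_{\rm ag}(y_n)-6\alpha-\ell(\mathcal C_{\rm ag})$. Then $\mathbb Ee^{JmZ}\le1$. It follows that
$$\mathbb EZ\le0,\qquad \Pr[Z>\alpha]\le\delta/2,\qquad \mathbb EZ_+\le1/(Jm)\le\alpha.$$
By Lemma B.2(1), $\hat\ell-\ell(\mathcal C_{\rm ag})\le Z+\bar\omega-2\alpha$, where $\bar\omega$ averages $\omega$ over the $J$ final probes. Also $\mathbb E\bar\omega\le\alpha$ and $\Pr[\bar\omega>\alpha]\le\delta/2$. This proves both soundness claims. It also gives
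$$\mathbb E(\hat\ell-\ell(\mathcal C^*))_+\le\mathbb E(\hat\ell-\ell(\mathcal C_{\rm ag}))_+\le2\alpha.\tag{4}$$

*Accuracy.* In one run, let $\bar r'$ and $\bar r''$ be the expected regret per episode in the steering steps and in the final probe. The two parts have equal length. Sum Lemma B.4 over $k$, and apply Lemma B.3 and $n\alpha\le2L$:
$$\mathbb E\Big[\sum_kc_k+\Phi_{t_n}(y_n)\Big]\le\Phi_{t_0}(0)+2L(164\alpha+16\beta\bar r').$$
We combine this with three estimates.

- Bounding $F$ below by a tangent plane gives $\Phi_t\ge F-tG^2/2$. Hence $F\le\Phi_{t_n}+\alpha/2$.
- Since $F$ vanishes on $\mathcal B(\mathcal C^*)$, condition (1) gives $\Phi_{t_0}(0)\le c_*-\ell(\mathcal C^*)+\alpha$.
- By Lemma B.2(2), $\mathbb E\hat F\le\mathbb EF(y_n)+\alpha+\beta\bar r''$.

As $L\ge1$, the expected value of the run is at least $\ell(\mathcal C^*)-331L\alpha-32L\beta(\bar r'+\bar r'')$. Averaging over runs and subtracting $8\alpha$ gives
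$$\mathbb E[\ell(\mathcal C^*)-\hat\ell]\le339L\alpha+64L\beta\,\mathbb E\,\mathrm{Reg}(K)/K.$$
Adding twice (4) proves the proposition. ∎

### B.3. Proofs of Theorem 6.1 and Corollary 6.3

Take $D=R$ and $t_0=R^2/\alpha$. Every return dominates $\mathbf 1$, and (1) holds because $\|x\|\le R$ on $\mathcal B(\mathcal C^*)$. Since $\beta\le2/\alpha$, we have $L=O(\log(R/\alpha))$.

Choose $\alpha=c\varepsilon/\log(R/\varepsilon)$, with an absolute constant $c$ small enough that $350L\alpha\le\varepsilon$. Proposition B.1 applies with $\kappa=64L\beta$. For the smallest admissible $T$,
$$J=\widetilde O(b),\qquad n=\widetilde O(\varepsilon^{-1}),\qquad N=\widetilde O(bR^2\varepsilon^{-4}),\qquad T=\widetilde O(bR^2\varepsilon^{-3}).$$
This proves Theorem 6.1.

For Corollary 6.3, condition on the evaluator's coins. Each $w_k$ is then a function of earlier returns, and so is predictable. For predictable preferences, Hu and Yu (2026, Theorem 6.2) bound their learner's regret by $\widetilde O(d^{3/2}H^2\sqrt K)$ with high probability. Taking failure probability $1/K$ and rescaling gives $\mathbb E\,\mathrm{Reg}(K)/K=\widetilde O(Rd^{3/2}H/\sqrt K)$. Increase $T$ until this is at most $\varepsilon/\kappa$. ∎

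### B.4. Proofs of Theorems 6.4(1) and 6.5(1)

**Lemma B.5** (Rescaling). *With $O(M)$ deterministic exact calls one can find a positive $p\in D_0(\mathcal C^*)$ such that $\|v/p\|_1\le11$ and $\|v/p\|_\infty\le11M$ for all $v\in\mathcal C^*$.*

**Proof.** If $M=m$, let $P$ be the sum of the answers to $e_1,\dots,e_m$. Otherwise let $P=R\mathbf 1$. In both cases $P\in M\,D_0(\mathcal C^*)$, and $v\le P$ for all $v\in\mathcal C^*$.

Repeatedly query $w\propto1/P$, receive $v$, and put $\sigma=\|v/P\|_1$. Stop if $\sigma\le1/M$, and otherwise add $v$ to $P$. Since $P$ increases, $\sigma$ never increases.

Consider $k$ consecutive updates with $\sigma\in(s/2,s]$, taking $P$ to $P'$. Using $\log(1+x)\ge x/2$ on $[0,1]$ for the lower bound and Jensen's inequality for the upper bound,
$$\frac{ks}4\le\frac1m\sum_i\log\frac{P_i'}{P_i}\le\log(1+ks).$$
Hence $ks\le10$. Summing over $s=2^j/M$ with $j\ge1$ bounds the number of updates by $10M$. Take $p=P/(11M)$. ∎

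*Theorem 6.4(1).* Apply Algorithm 1 to $\mathcal C^*/p$, with the planner as agent and $\delta=1/2$. A call with weight $w$ on the rescaled set is a call with weight proportional to $w/p$ on $\mathcal C^*$. The value of $\ell$ shifts by a known amount, and the regret is zero.

By Lemma B.5 we may take $D^2=121M$. Let $S$ be as in Lemma 4.2(2) and put $t_0=11S/\alpha$. On the truncated region $\|x\|^2\le11S$, so (1) holds. Now $L=O(\log(1/\alpha))$. Proposition B.1 with $\alpha=c\varepsilon/\log(1/\varepsilon)$ gives the claim, with $N=\widetilde O(b\varepsilon^{-5})$ and $T=M\cdot\widetilde O(b\varepsilon^{-3})$. ∎

*Theorem 6.5(1).* Start from Lemma B.5 with $R=\infty$, so that $p\in D_0(\mathrm{conv}X)$. Query $w\propto1/p$, receive $v$, and put $\sigma=\|v/p\|_1$. While $\sigma>1+\zeta$, replace $p$ by $(p+\lambda v)/(1+\lambda)$, where $\lambda=(\sigma-1)/(m\sigma)$, and repeat. Each update increases $\sum_i\log p_i$ by at least
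$$\log(1+\lambda m\sigma)-m\lambda=\log\sigma-1+1/\sigma\ge\zeta^2/8.$$
By Lemma B.5 and Jensen's inequality, the total increase is at most $m\log11$. At termination put $\ell_0=\frac1m\sum_i\log p_i$. The box $[0,p]$ gives the lower bound, and Lemma 4.2(1) gives the upper bound. ∎

### B.5. Proof of Theorem 6.5(2)

Put $\alpha=\zeta/5$, take $S$ from Lemma 4.2(2), and let
$$\mathcal C=\{v\in[\alpha,S]^m:\|v\|_1\le1+\alpha\}.$$
Its dominated region contains $\{x\in[0,S]^m:\|x\|_1\le1\}$. Lemma 4.2(2), applied to the simplex of volume $m^m/m!$, gives $\ell(\mathcal C)\ge1-\alpha$ for large $m$.

Let $k=\lceil S^2/\alpha^4\rceil$ and $c=\alpha/k$, and take $X\subset\mathcal C$ with $|X|\le e^{cm}$. We use Maurey's sampling argument. For $v\in\mathrm{conv}X$, the average $z$ of $k$ independent points of $X$ with mean $v$ satisfies $\mathbb E\|v-z\|_1\le S/\sqrt k\le\alpha^2$. So $D_0(\mathrm{conv}X)$ is covered by at most $|X|^k\le e^{\alpha m}$ sets of the form
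$$\{x\ge0:\|(x-z)_+\|_1\le\alpha^2\},\qquad z\in\mathcal C.$$
Each has volume at most
$$e^{\alpha m}\int_{\mathbb R_+^m}e^{-\sum_i(x_i-z_i)_+/\alpha}dx=e^{\alpha m}\prod_i(z_i+\alpha)\le e^{3\alpha m}.$$
Thus $\ell(\mathrm{conv}X)\le4\alpha\le\ell(\mathcal C)-1+\zeta$. Take $\mathcal C^*=\mathcal C/\alpha$ and $R=S/\alpha$.

Finally, run a deterministic evaluator on $\mathcal C^*$ and let $X$ be its set of answers. The same answers are valid for the instance $\mathrm{conv}X$. The evaluator therefore errs by at least $(1-\zeta)/2$ on one of the two. ∎

### B.6. Proofs of Theorems 6.4(2) and 6.6

Each proof uses a random pair of instances. The second is obtained from the first by adding one point $z$, and its planner returns $z$ only when $z$ is strictly better. Run the evaluator on both with the same coins.

An accurate evaluator is correct on both instances with probability at least $1/3$. So it suffices to show that, with probability above $2/3$, the two values of $\ell$ differ by more than $1$ and $z$ is never returned.

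**A hidden scaling.** Put each $i$ in a set $A$ independently with probability $1/100$. Let $a_i=200$ on $A$ and $a_i=1$ elsewhere. For a parameter $k$, define
$$\mathcal C_0=\mathbf 1+\mathrm{conv}\{\tfrac mk\,a\odot\mathbf 1_I:|I|=k\},\qquad z=\mathbf 1+24a,\qquad \mathcal C_1=\mathrm{conv}(\mathcal C_0\cup\{z\}).$$
On $\mathcal C_0$ we have $\|v/a\|_1\le3$. Lemma 4.2(1) and the box $[0,z]$ give $\ell(\mathcal C_1)-\ell(\mathcal C_0)\ge\log8-1>1$.

Let $\tau$ be the sum of the $k$ largest entries of $w\odot a$. The point $z$ is returned only if
$$24\,w\cdot a>(m/k)\,\tau.\tag{5}$$
We also use that $|A|\le m/80$ except with probability $e^{-\Omega(m)}$.

*Theorem 6.6(1).* Take $k=\lceil m/80\rceil$. For large $m$ we have $72\le m/k\le80$, so both instances have range $16001$. If $|A|\le k$, then $w\cdot a\le1+\tau$, and (5) forces $\tau<1/2$. In that case the $k$ largest entries of $w$ sum to less than $1/2$, and $\sum_{i\in A}w_i<1/400$.

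Fix any $w$ with the first property. Its remaining entries are at most $1/(2k)$ each and sum to at least $1/2$. By Chernoff's bound, the second property has probability at most $e^{-k/800}$. The weights are independent of $A$, so a union bound over $e^{cm}$ calls finishes the proof. ∎

*Theorem 6.4(2).* First suppose $R\ge1+200m$, and take $k=1$. Given $w$, order the coordinates by decreasing $w_i$, with ties broken by index. The planner for $\mathcal C_0$ selects the first maximizer of $w_ia_i$ in this order.

To answer a call, expose the unexposed $a_i$ in this order until one equals $200$ or none remain. The exposed values determine the answer, and each call exposes at most $100$ new coordinates in expectation. After at most $m/10^5$ calls, the exposed set $E$ therefore has size at most $m/100$ with probability at least $0.9$.

Every unexposed coordinate has $w_i\le\tau/200$. When $|E|\le m/100$ and $|A|\le m/80$, it follows that
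$$w\cdot a\le\tau\,(|E|+|A|+m/200)<m\tau/24.$$
So (5) never holds, and $\Omega(m)$ calls are needed.

For smaller $R$, build this instance in dimension $m'=\lfloor(R-1)/200\rfloor=\Omega(M)$. Repeat each coordinate at least once and at most $2m/m'$ times to reach dimension $m$. Each call reduces to a call in dimension $m'$, by summing the weights over copies. The bound $\|v/a\|_1\le3$ still holds on $\mathcal C_0$, so the gap in $\ell$ still exceeds $1$. Hence $\Omega(m')$ calls are needed. ∎

*Theorem 6.6(2).* Let $k=\lceil16m/R\rceil$, and let $X_0$ consist of all vectors in $\{1,R\}^m$ with exactly $k$ entries equal to $R$. Let $z$ be uniform on $\{1,16\}^m$ and put $X_1=X_0\cup\{z\}$.

We have $\mathrm{HV}(X_0)\le\binom mkR^k\le R^{2k}$, so $\ell(X_0)\le0.1$ for large $m$. With probability tending to one, $\ell(X_1)\ge\frac1m\sum_i\log z_i\ge1.2$.

The average of $X_0$ dominates $z$, so no linear call returns $z$. Suppose a call maximizing $\min_iv_i/w_i$ returns $z$ with value $t$. Then $tw\le z$ and $tw\notin D_0(X_0)$, so more than $k$ coordinates of $tw$ exceed $1$. Hence $z_i=16$ on the $k$ largest coordinates of $w$, with ties broken by index.

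For a fixed $w$, this event has probability $2^{-k}$. The calls made on $X_0$ are independent of $z$, so a union bound over $e^{cm}$ calls completes the proof. ∎
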